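# Optimism Suffices: a Short Proof for the Brownian Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the dynamic multi-armed bandit problem of Slivkins and Upfal (2008), the expected rewards of $k$ arms follow independent reflected Brownian motions of volatility at most $\sigma$. Their main theorem concerns the case in which playing an arm reveals its state. It gives an algorithm that loses $O(k\sigma^2\log^2\frac1\sigma)$ per round against the currently best arm, provided that $k<\sigma^{-\gamma}$ for some $\gamma<\frac12$.

We prove this theorem in one page, from first principles, using a one-line index rule. The proof needs no restriction on $k$, which answers an open question from that paper. A similar short argument recovers their second result, in which only the rewards are observed.

## 1 Introduction

In a multi-armed bandit (MAB) problem, a player repeatedly picks one of $k$ arms and gets feedback on that arm alone. When the arms drift, every observation eventually goes stale, so exploration has a recurring cost. Slivkins and Upfal (2008) determined this cost, up to logarithmic factors, for arms that follow reflected Brownian motions and reveal their states when played. Their model belongs to the family of *restless bandits* (Whittle, 1988).

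Their algorithm alternates between a leader and a queue of challengers with two priority levels. Six auxiliary claims and lemmas control the leader and the waiting times in the queue, and these feed into a three-case lemma on regret. The waiting times are short only when few arms are nearly optimal, which is the source of the assumption $k<\sigma^{-\gamma}$.

We know of no other proof of this theorem. Slivkins (2014) rederives the companion result for unobserved states, in the case of equal volatilities, from an analysis of contextual zooming. Chen et al. (2023) study a related auto-regressive model. They keep the alternation between a leader and a queue, in preference to plain optimism, and their guarantee also restricts the number of arms.

We show that plain optimism suffices in the Brownian model: add to each arm's last observed state a bonus proportional to the square root of its idle time, and play the arm with the largest sum. The rule itself is not new. It is an upper confidence bound rule in the tradition of Lai and Robbins (1985) and Auer et al. (2002), and a bonus of this shape was proposed as a heuristic for changing environments by Sutton (1990). Our contribution is the analysis.

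### 1.1 The Dynamic MAB problem

There are $k\ge2$ arms. Let $f(x)$ be the distance from $x$ to the nearest even integer, so that $f$ folds the real line onto $[0,1]$. The *state* of arm $i$ at time $t=0,1,2,\dots$ is

$$\mu_i(t)=f\big(\mu_i(0)+B_i(t)\big).$$

Here $\mu_i(0)$ is uniform on $[0,1]$, and $B_i$ is a Brownian motion started at $0$ with variance $\sigma_i^2t$ at time $t$. All of these are independent. The number $\sigma_i$ is the *volatility* of arm $i$. As in the original paper, upper bounds on the volatilities are known to the algorithm.

In round $t\ge1$ the algorithm plays an arm $i_t$. It receives a reward in $[0,1]$, drawn afresh from a distribution with mean $\mu_{i_t}(t)$. In the *state-informed* version it also sees $\mu_{i_t}(t)$. In the *state-oblivious* version it does not.

**Definition 1.1.** The *regret* in round $t$ is $R(t)=\max_j\mu_j(t)-\mu_{i_t}(t)$. The *steady-state regret* is

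$$\limsup_{T\to\infty}\ \sup_{t_0}\ \mathbb E\Big[\frac1T\sum_{t=t_0+1}^{t_0+T}R(t)\Big].$$

The original definition uses realized rewards in place of states, which gives the same expectation.

We use only two properties of the states.

- **(P1)** At each fixed time $t$, the states $\mu_1(t),\dots,\mu_k(t)$ are independent and uniform on $[0,1]$.
- **(P2)** For all $s<t$ and $\lambda>0$, we have $\Pr\big[\,|\mu_i(t)-\mu_i(s)|>\lambda\sigma_i\sqrt{t-s}\,\big]\le2e^{-\lambda^2/2}$.

For (P1), give $\mu_i(0)$ a random sign. This preserves the law of $\mu_i(t)$, because $f$ is even and $B_i(t)$ is symmetric, and it makes the argument of $f$ uniform modulo $2$. Property (P2) follows from the Gaussian tail bound, because $f$ is $1$-Lipschitz. It remains true if $\sigma_i$ is only an upper bound on the volatility.

### 1.2 Results: the state-informed case

**Theorem 1.2.** *In the state-informed dynamic MAB problem with any number $k$ of arms, each of volatility at most $\sigma\le\frac12$, there is an algorithm with steady-state regret $O(k\sigma^2\log^2\frac1\sigma)$. The implied constant is absolute.*

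This contains Theorem 1.2 of Slivkins and Upfal (2008), with the explicit rate of their Theorem 2.7. (Their hypothesis on $k$ already forces $\sigma<\frac14$.) It also covers the range $k\ge\sigma^{-1/2}$, which they leave open. We obtain the rate with the index rule above and make no claim about their particular algorithm.

Two ideas come from their proof: arguing deterministically when the states obey a square-root bound on their movement, and spreading the regret of a play over an idle period. Three changes remove the rest of the work.

1. The index rule directly bounds the regret of a play in terms of the idle time of the arm played. There is no leader to track and no queue.
2. We spread the regret over the idle period *before* the play, whereas they use the period after it. So we never have to predict how long an arm will wait.
3. We measure each arm by its absolute distance from the best *other* arm. This distance has a bounded density, so optimal, nearly optimal and poor arms are all handled by one integral.

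### 1.3 Results: the state-oblivious case

The comparison with the best other arm also gives a short proof of their Theorem 1.4, with the explicit rate of their Theorem 3.5.

**Theorem 1.3.** *In the state-oblivious dynamic MAB problem, let arm $i$ have volatility at most $\sigma_i$, and let $\sigma_{\rm av}^2=\frac1k\sum_i\sigma_i^2$. If $\sigma_{\rm av}\le\frac12$, there is an algorithm with steady-state regret $O(k\sigma_{\rm av}\log^{3/2}\frac1{\sigma_{\rm av}})$.*

### 1.4 Organization of the paper

Section 2 proves Theorem 1.2, using nothing beyond (P1) and (P2). Section 3, which is independent of it, proves Theorem 1.3. Section 4 records extensions and open questions.

## 2 The state-informed dynamic MAB problem

Put $\varepsilon=\sigma\sqrt{8\ln(1/\sigma)}$, and note that $\varepsilon\ge2\sigma$. Let $\tau_i(t)$ be the last round before $t$ in which arm $i$ was played.

**Algorithm 2.1.** *In round $t$, play an arm with the largest index*

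$$U_i(t)=\mu_i(\tau_i(t))+\varepsilon\sqrt{t-\tau_i(t)}.$$

*An arm not yet played has index $+\infty$. Ties are broken arbitrarily.*

Theorem 1.2 follows from a bound on every window of time.

**Theorem 2.2.** *Suppose all volatilities are at most $\sigma\le\frac12$. Over any $T$ consecutive rounds, the expected average regret of Algorithm 2.1 is at most*

$$160\,k\sigma^2\ln^2\tfrac1\sigma+k\sigma^2+\tfrac kT.$$

The proof uses the following notions. They depend on the states alone, and not on the algorithm's choices.

**Definition 2.3.** Round $t$ is *calm* if

$$|\mu_j(t)-\mu_j(s)|\le\varepsilon\sqrt{t-s}\qquad\text{for all arms $j$ and all times $s<t$.}\tag{2.1}$$

The *margin* and the *charge* of arm $i$ in round $s$ are, respectively,

$$G_i(s)=\Big|\mu_i(s)-\max_{j\ne i}\mu_j(s)\Big|,\qquad C_i(s)=\frac{10\,\varepsilon^2}{G_i(s)+\varepsilon}.$$

The charges that an arm accumulates while it waits pay for its next play.

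**Lemma 2.4 (The Charging Lemma).** *Suppose arm $i$ is played in a calm round $t$, and its previous play was in round $\tau$. Then*

$$R(t)\le\sum_{s=\tau+1}^tC_i(s).$$

*Proof.* Let $a=t-\tau\ge1$. We may assume that $R(t)>0$, in which case $R(t)=G_i(t)$. By (2.1), every arm $j$ satisfies $\mu_j(t)\le U_j(t)$, and also $U_i(t)\le\mu_i(t)+2\varepsilon\sqrt a$. Since arm $i$ has the largest index,

$$G_i(t)=R(t)\le U_i(t)-\mu_i(t)\le2\varepsilon\sqrt a.\tag{2.2}$$

Now let $\tau<s\le t$. By (2.1), each state at time $s$ is within $\varepsilon\sqrt a$ of its value at time $t$. Therefore

$$G_i(s)+\varepsilon\le G_i(t)+2\varepsilon\sqrt a+\varepsilon\le5\varepsilon\sqrt a.$$

So each of the $a$ charges is at least $2\varepsilon/\sqrt a$. Their sum is at least $2\varepsilon\sqrt a$, which is at least $R(t)$ by (2.2). □

**Proof of Theorem 2.2.** Let $J$ be a set of $T$ consecutive rounds. Use the trivial bound $R(t)\le1$ for each arm's first play within $J$, and for the rounds that are not calm. Apply Lemma 2.4 to all other rounds of $J$. For each arm, the resulting intervals $(\tau,t]$ are disjoint and lie in $J$. Hence, on every sample path,

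$$\sum_{t\in J}R(t)\ \le\ k+\#\{t\in J:\ t\text{ is not calm}\}+\sum_{s\in J}\sum_{i=1}^kC_i(s).\tag{2.3}$$

States lie in $[0,1]$, so the inequality in (2.1) can fail only when $t-s<\varepsilon^{-2}$. For given $j$ and $s$, it fails with probability at most $2\sigma^4$, by (P2). A union bound gives

$$\Pr[\,t\text{ is not calm}\,]\le k\,\varepsilon^{-2}\cdot2\sigma^4\le k\sigma^2.$$

By (P1), $\mu_i(s)$ is uniform given the other states at time $s$. So $G_i(s)$ has density at most $2$ on $[0,1]$, and

$$\mathbb E[C_i(s)]\le\int_0^1\frac{20\,\varepsilon^2}{x+\varepsilon}\,dx=20\,\varepsilon^2\ln\big(1+\tfrac1\varepsilon\big)\le160\,\sigma^2\ln^2\tfrac1\sigma.$$

The last step uses $1+\frac1\varepsilon\le1+\frac1{2\sigma}\le\frac1\sigma$. Take expectations in (2.3) and divide by $T$. □

*Remark 2.5.* Fixing all values but one, to show that a near-tie is unlikely, is the device behind the isolation lemma of Mulmuley et al. (1987). A per-round cost inversely proportional to the gap already appears in Lemma 2.11(c) of Slivkins and Upfal (2008).

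## 3 The state-oblivious dynamic MAB problem

Like Slivkins and Upfal (2008), we add a drift allowance to the UCB1 rule of Auer et al. (2002) and restart it periodically. Only the analysis is substantially different. Put

$$T=\Big\lceil\sigma_{\rm av}^{-1}\sqrt{\ln(1/\sigma_{\rm av})}\Big\rceil\ge2,\qquad L=4\ln T,\qquad\delta_i=\sigma_i\sqrt{LT}.$$

**Algorithm 3.1.** *Divide time into phases of $T$ rounds. If arm $i$ has been played $n\ge1$ times so far in the current phase, with average reward $\overline W_i$, its index is*

$$U_i=\overline W_i+\sqrt{L/n}+2\delta_i.$$

*If $n=0$, its index is $+\infty$. In each round, play an arm with the largest index.*

**Proof of Theorem 1.3.** Fix a phase, renumber its rounds $1,\dots,T$, and write $\mu_i$ for the state of arm $i$ at the time just before the phase. Let $\xi_{i,m}$ be the reward minus the current state at the $m$-th play of arm $i$ in the phase, or $0$ if there is no such play. Call the phase *calm* if, for all arms $i$ and all $1\le t,n\le T$,

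$$|\mu_i(t)-\mu_i|\le\delta_i\qquad\text{and}\qquad|\xi_{i,1}+\dots+\xi_{i,n}|\le\sqrt{Ln}.\tag{3.1}$$

For each $i$, the $\xi_{i,m}$ are martingale differences bounded by $1$ in absolute value. The Azuma–Hoeffding inequality (Azuma, 1967) says that a sum of $n$ such terms exceeds $\lambda\sqrt n$ in absolute value with probability at most $2e^{-\lambda^2/2}$. By this and (P2), each of the $2kT$ conditions in (3.1) fails with probability at most $2T^{-2}$. Thus the phase is calm with probability at least $1-4k/T$.

Suppose the phase is calm. Then an arm with $n\ge1$ earlier plays satisfies

$$\mu_i+\delta_i\ \le\ U_i\ \le\ \mu_i+2\sqrt{L/n}+3\delta_i,\tag{3.2}$$

and the left inequality also holds when $n=0$. Define

$$Z_i=\max_{j\ne i}(\mu_j+\delta_j)-(\mu_i-\delta_i),\qquad w_{i,n}=2\sqrt{L/n}+4\delta_i.$$

By (3.1), every play of arm $i$ has regret at most $\max(Z_i,0)$. If arm $i$ is chosen after $n\ge1$ earlier plays, then $U_i\ge U_j$ for all $j$, so (3.2) gives $Z_i\le w_{i,n}$. The regret of that play is therefore at most

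$$Y_{i,n}=Z_i\cdot\mathbf 1\{0\le Z_i\le w_{i,n}\}.$$

It follows that on every sample path

$$\sum_{t=1}^TR(t)\le k+T\cdot\mathbf 1\{\text{the phase is not calm}\}+\sum_{i=1}^k\sum_{n=1}^TY_{i,n}.$$

By (P1), $Z_i$ has density at most $1$, so $\mathbb E[Y_{i,n}]\le w_{i,n}^2/2\le4L/n+16\delta_i^2$. The expected average regret in the phase is thus at most

$$\frac{5k+4kL(1+\ln T)}{T}+16\,k\sigma_{\rm av}^2LT=O\Big(k\sigma_{\rm av}\log^{3/2}\tfrac1{\sigma_{\rm av}}\Big).$$

Any window consists of complete phases and at most $2T$ further rounds. So the steady-state regret obeys the same bound. □

## 4 Extensions

**Other processes.** Both theorems hold for any state processes that are unaffected by the player and satisfy (P1) and (P2). An example is a folded random walk with steps $\pm\sigma_i$ and a uniform start. Moreover, (P1) enters only through a density bound. If each $\mu_i(t)$ merely has density at most $\rho$ given the other states at time $t$, the same proofs give both bounds with an extra factor of $\rho$.

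**Very many arms.** When $k$ is large, it pays to ignore some arms.

**Corollary 4.1.** *In the setting of Theorem 1.2, there is an algorithm with steady-state regret $O\big(\min\{k\sigma^2\log^2\frac1\sigma,\ \sigma\log\frac1\sigma\}\big)$.*

*Proof.* Let $m=\lceil1/(\sigma\ln\frac1\sigma)\rceil$. If $k\le m$, apply Theorem 1.2. Otherwise, run Algorithm 2.1 on the first $m$ arms. By (P1), the best of these has expected state $1-\frac1{m+1}$. So the steady-state regret is at most $\frac1{m+1}+O(m\sigma^2\log^2\frac1\sigma)=O(\sigma\log\frac1\sigma)$. □

The $\Omega(k\sigma^2)$ lower bound of Slivkins and Upfal (2008, Theorem 1.3) rests on an event of probability $\Omega(k\sigma)$, and so applies when $k=O(1/\sigma)$. Theorem 1.2 matches it throughout that range, up to the factor $\log^2\frac1\sigma$. We do not settle whether that factor is necessary, or whether Theorem 1.3 is tight.
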